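# Limits to Learning from Mislabeled Samples with a Known Singular or Ill-Conditioned Mixing Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mislabeling replaces each of $m$ classes by a mixture of all of them. We ask how accurately the class parameters can be learned from $n$ samples per label when the mixing matrix is known but singular or ill-conditioned. The classes come from a smooth family with a bounded parameter whose powers have unbiased statistics, such as normal classes with known variance. We prove a minimax lower bound in terms of the singular values of the matrix. For every $n$ and every spectrum, it is attained up to a constant by some matrix with a comparable spectrum. For rank $r$, it rules out any rate faster than $n^{-1/(4\lceil m/r\rceil-2)}$. For almost every matrix of rank $r<m$, stochastic approximation followed by a nonlinear correction attains $n^{-1/(2s)}$, where $s=\lceil(2m-1)/r\rceil$. This rate cannot be improved for any matrix of rank $r$ when $s$ is odd, or on a nonempty open set of such matrices when $s$ is even.

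## I. INTRODUCTION

Training labels are often wrong, and it matters how much of the resulting loss can be repaired. Pathak-Pal and Pal [1] showed that, under Chittineni's model [2], stochastic approximation converges to convex combinations of the true class parameters. The coefficients form a stochastic matrix $E$. Their Proposition 2 recovers the true parameters through a generalized inverse $\Gamma$ satisfying $E\Gamma=I$. Its proof takes $E$ to be rank deficient and suggests the Moore–Penrose inverse. But $E\Gamma=I$ forces $E$ to be nonsingular, so the singular case is left unresolved. Even for nonsingular $E$, inversion magnifies errors by the reciprocal of the smallest singular value.

Inversion is also the basis of later methods for label proportions and noisy labels [3]–[5]. At the other extreme, labels of rank one carry no information, and the data form a single mixture. For unknown weights, Heinrich and Kahn [6] and Wu and Yang [7] showed that the minimax rate is then $n^{-1/(4m-2)}$. Recent work treats a single normal mixture with unknown covariances [8], [9]. The lower bounds of [6], [7] are free to choose the weights, so they do not apply to a prescribed $E$. For known weights, Feller *et al.* [10] and Manole and Ho [11] obtained rates for two components, and Lindberg *et al.* [12] bounded the number of solutions of the moment equations. We know of no earlier minimax rates for the ranks between $1$ and $m$.

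In this paper, we give a lower bound that holds for every $E$ and every learning procedure. We show by examples that no bound stated in terms of the orders of magnitude of the singular values can be better. We also find the fastest and slowest rates among the matrices of each rank for which consistent learning is possible. These results are in Section IV.

The examples are specially structured, so Section V considers a typical singular matrix. For almost every matrix of rank $r$, the first $\lceil(2m-1)/r\rceil$ moments determine *every* parameter vector, with a uniform Hölder bound. A construction with Chebyshev polynomials, together with the lower bound, shows that this number cannot be reduced.

Several ideas are borrowed. Annihilating moments by an antipodal argument is familiar from Hobby and Rice [13]. Fitting unbiased moment estimates follows [7], and grouping coalescing parameters into clusters follows [6]. The count $2m-1$ resembles that for generic measurements in phase retrieval [14]. Here, however, the same rows of $E$ occur in every moment equation, so the equations are not independently generic. This is the main difficulty in Section V.

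## II. STATEMENT OF THE PROBLEM

Consider $m\ge2$ classes. In class $j$, the feature vector $X$ has density $p(X|\theta_j)$, where $\theta_j\in[-1,1]$ is unknown. We assume the following throughout.

A1) The density $p(X|z)$ is positive and $2m-1$ times continuously differentiable in $z\in[-1,1]$, and
$$\int \frac{H(X)^2}{\inf_z p(X|z)}\,dX<\infty,\qquad H(X)=\max_{1\le i\le 2m-1}\sup_z|\partial_z^ip(X|z)|.$$

A2) For $1\le i\le2m-1$ there is a statistic $f_i$ with $\mathbb E_zf_i(X)=z^i$ and $\sup_z\mathbb E_zf_i(X)^2<\infty$.

The lower bounds use only A1), and the upper bounds only A2). Both hold for $N(z,1)$, with $f_i$ the Hermite polynomials.

The rates below also hold for $N$-variate normal classes with a known common nonsingular covariance and means in $[-1,1]^N$, for fixed $N$. For the lower bounds, restrict the means to one axis. For the upper bounds, treat the features separately.

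We write $\theta=(\theta_1,\dots,\theta_m)$. Powers of vectors are taken coordinatewise, and $\|\cdot\|$ is the maximum norm. The positive constants $c,C$ never depend on $n$ or $\theta$.

## III. THE LABELING MODEL AND A LEARNING ALGORITHM

Let $\epsilon_{kj}$ be the probability that a sample labeled $k$ belongs to class $j$. The *mixing matrix* $E=(\epsilon_{kj})$ is a known $m\times m$ matrix whose rows are probability vectors. As in [1], [2], a sample labeled $k$ has density
$$\sum_{j=1}^m\epsilon_{kj}\,p(X|\theta_j).\tag{1}$$
We observe $X^{(k)}_1,\dots,X^{(k)}_n$ for each label $k$, all independent. The minimax risk is
$$R_n(E)=\inf_{\hat\theta}\ \sup_{\theta\in[-1,1]^m}\mathbb E\|\hat\theta-\theta\|,$$
where the infimum is over all estimators, recursive or not.

Fix $s\le2m-1$ and run the recursion of [1] on $f=(f_1,\dots,f_s)$:
$$M^{(k)}_1=f(X^{(k)}_1),\qquad M^{(k)}_{t+1}=M^{(k)}_t-\frac1{t+1}\Big(M^{(k)}_t-f(X^{(k)}_{t+1})\Big).\tag{2}$$
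Let $M_{n,i}\in\mathbb R^m$ collect the $i$th components of $M_n^{(1)},\dots,M_n^{(m)}$. It is a sample mean with expectation $E\theta^i$. Our estimate is a measurably chosen
$$\hat\theta_n\in\arg\min_{x\in[-1,1]^m}\ \max_{i\le s}\|Ex^i-M_{n,i}\|.\tag{3}$$

To analyze it, let $B$ be any real matrix with columns $b_1,\dots,b_m$. For $x,y\in\mathbb R^m$, define a linear map on polynomials by
$$L(F)=L_{x,y}(F)=\sum_j b_j\big(F(x_j)-F(y_j)\big),\qquad |L|_s=\max_{1\le i\le s}\|L(z^i)\|.$$
Call $B$ *$s$-stable* if
$$|L_{x,y}|_s\ge c\|x-y\|^s\qquad\text{for all }x,y\in[-1,1]^m.\tag{4}$$
Call $B$ *separating* if its kernel contains no nonzero vector with entries in $\{0,1,-1\}$. Both properties depend only on the row space.

If $B$ is separating and $x_j\ne y_j$ for some $j$, then $L_{x,y}\ne0$. To see this, take $F$ equal to $1$ at $x_j$ and to $0$ at every other value occurring in $x$ or $y$.

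*Remark:* Changing the sign of $b_j$ and exchanging $x_j$ with $y_j$ leaves $L$ unchanged. If $B$ has no zero column, its row space contains a vector without zero entries, which such sign changes make positive. The row space then has a basis of positive probability vectors. Repeating rows as needed, we obtain a mixing matrix with this row space. Examples may therefore be built from matrices with entries of either sign.

## IV. BEST POSSIBLE CONVERGENCE FOR GIVEN SINGULAR VALUES

We need four lemmas. The first is Le Cam's two-point argument [15].

*Lemma 1:* Let $x,y\in[-1,1]^m$, $1\le s\le2m-1$ and $0<\delta\le n^{-1/(2s)}$. Suppose that
$$\delta^i\|E(x^i-y^i)\|\le2\sqrt{m/n}\qquad(1\le i<s).$$
Then $R_n(E)\ge c\,\delta\|x-y\|$, where $c$ depends only on $m$ and the family.

*Proof:* Compare the parameters $\kappa\delta x$ and $\kappa\delta y$, where $0<\kappa\le1$. Expand $p(X|z)$ about $z=0$ with a remainder of order $s$. For each label, the two densities (1) differ by at most $C\kappa n^{-1/2}H(X)$. Both are at least $\inf_zp(X|z)$. By A1), their $\chi^2$ divergence is at most $C\kappa^2/n$.

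The Kullback–Leibler divergence between the two laws of the whole training set is thus at most $Cm\kappa^2$. For a small constant $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then has risk at least $\kappa\delta\|x-y\|/4$ at one of the two parameters. ∎

*Lemma 2:* If $E$ is $s$-stable, with $s\le 2m-1$, then $\hat\theta_n\to\theta$ almost surely and $\mathbb E\|\hat\theta_n-\theta\|\le Cn^{-1/(2s)}$.

*Proof:* Put $W=\max_{i\le s}\|M_{n,i}-E\theta^i\|$. By A2), $W\to0$ almost surely and $\mathbb EW\le Cn^{-1/2}$. By (3) and (4), $c\|\hat\theta_n-\theta\|^s\le2W$. Apply Jensen's inequality. ∎

To verify stability, we study how $L$ can degenerate. Let $B$ be separating. Call $(x,y)$ *normalized* if $x_j\ne y_j$ for all $j$, the least of the $2m$ coordinates is $0$, and the greatest is $1$. The map $L$ annihilates constants and all multiples of
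$$Q(z)=\prod_j(z-x_j)(z-y_j).$$
Write $|L|=|L|_{2m-1}$. Division by $Q$ gives $\|L(F)\|\le C_F|L|$, uniformly over normalized pairs. In particular, $|L|>0$.

Every sequence of normalized pairs therefore has a subsequence along which $(x,y)\to(\bar x,\bar y)$ and $L/|L|$ converges, on every polynomial, to a nonzero linear map $T$. We suppress the index of the sequence and call $T$ a *limit* of $B$. Its *order* is the largest $d\ge0$ such that $T$ annihilates all polynomials of degree at most $d$. Its *leading vector* is $a=T(z^{d+1})\ne0$.

*Lemma 3:* After passing to a further subsequence, one of the following holds.

a) $\bar x\ne\bar y$, $|L|$ has a positive limit, and $T$ is a multiple of $L_{\bar x,\bar y}$.

b) $\bar x=\bar y$. The distinct coordinates $z_1,\dots,z_\nu$ of $\bar x$ include $0$ and $1$, and divide the columns into $\nu\ge2$ clusters. Let $B_c$ and $L_c$ be the parts of $B$ and $L$ belonging to cluster $c$. Then $L_c/|L|$ converges. Moreover, each $B_c$ has a limit, with order $d_c$ and leading vector $a_c$, such that
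$$T(F)=\sum_{c=1}^{\nu}\sum_{i=1}^{d_c+1}\beta_{c,i}F^{(i)}(z_c)\tag{5}$$
for some vectors $\beta_{c,i}$ with $\beta_{c,d_c+1}\in\mathbb Ra_c$.

*Proof:* If $\bar x\ne\bar y$, then $L\to L_{\bar x,\bar y}\ne0$, which gives a).

Suppose that $\bar x=\bar y$, and let $Q_c$ be the factor of $Q$ belonging to cluster $c$. The limits of $Q_c$ and $Q/Q_c$ are coprime. Hence there are polynomials $U$ of degree less than $2m$, with convergent coefficients, such that $U\equiv1$ modulo $Q_c$ and $U\equiv0$ modulo $Q/Q_c$. Since $L_c(F)=L(UF)$, the maps $L_c/|L|$ converge to some $S_c$, and $T=\sum_cS_c$.

Let $[\zeta,\zeta+\lambda]$ be the smallest interval containing the coordinates of cluster $c$. Then $\zeta\to z_c$ and $0<\lambda\to0$. Mapping this interval onto $[0,1]$ gives normalized pairs for $B_c$, with maps $\tilde L$. Along a subsequence they have a limit $T_c$, whose order and leading vector we call $d_c$ and $a_c$. For each $i$,
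$$\frac{L_c((z-\zeta)^i)}{|L|}=\frac{\lambda^i|\tilde L|}{|L|}\big(T_c(z^i)+o(1)\big).$$
The left side tends to $S_c((z-z_c)^i)$. Taking $i=d_c+1$ shows that $\lambda^{d_c+1}|\tilde L|/|L|$ is bounded and that $S_c((z-z_c)^{d_c+1})\in\mathbb Ra_c$. For larger $i$, the right side therefore tends to zero. This proves (5). ∎

*Lemma 4:* Let $B$ be separating. If every limit of every column submatrix of $B$ has order less than $s$, then $B$ is $s$-stable. In particular, if each row of $B$ has at most $g$ nonzero entries, then $B$ is $(2g-1)$-stable.

*Proof:* We use induction on the number of columns. By continuity, we may assume in (4) that $x_j\ne y_j$ for all $j$. Then $(x,y)$ is the image of a normalized pair under $z\mapsto\zeta+\lambda z$, with $|\zeta|\le1$ and $0<\lambda\le2$. The map $\tilde L$ of that pair satisfies $|\tilde L|_s\le C\lambda^{-s}|L|_s$. So it suffices to prove (4) for normalized pairs.

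Suppose that $|L|_s/\|x-y\|^s\to0$ along a normalized sequence, and pass to a limit. Its order is less than $s$, so $|L|=O(|L|_s)$. In case a) of Lemma 3, which is the only case when there is one column, $|L|_s$ is then bounded below. In case b), the induction hypothesis gives
$$\|x-y\|^s\le C\max_c|L_c|_s=O(|L|)=O(|L|_s).$$
Both cases contradict the choice of the sequence.

For the last assertion, each coordinate of $L$ annihilates the multiples of a monic polynomial of degree at most $2g$ with bounded coefficients. A limit that vanished through degree $2g-1$ would thus vanish identically. ∎

For numbers $\sigma_1\ge\dots\ge\sigma_m\ge0$, put $\eta_l=\min\{1,1/(\sigma_l\sqrt n)\}$, with $\eta_l=1$ if $\sigma_l=0$. Define
$$\Delta_n(\sigma)=\min_{g_1+\dots+g_m=m}\ \ \max_{l:\,g_l\ge1}\ \eta_l^{1/(2g_l-1)},\tag{6}$$
where the $g_l$ are nonnegative integers. One may think of the $l$th singular direction as being assigned the task of resolving $g_l$ classes.

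*Proposition 1:* Under A1), every mixing matrix $E$ with singular values $\sigma$ satisfies
$$R_n(E)\ge c\,\Delta_n(\sigma)\qquad\text{for all }n,$$
where $c$ depends only on $m$ and the family.

*Proof:* Write $\Delta=\Delta_n(\sigma)$, and let $v_1,\dots,v_m$ be orthonormal right singular vectors of $E$. Let
$$S=\{(l,i):\ i\in\{1,3,\dots,2m-1\},\ \eta_l^{1/i}<\Delta\}.$$
For each $l$, the values of $i$ that occur are the first $g_l$ odd numbers, for some $g_l\ge0$. If $\sum g_l\ge m$, lowering the $g_l$ until their sum is $m$ would contradict (6). Hence $|S|\le m-1$.

By the Borsuk–Ulam theorem, a continuous odd map from the sphere $\{u\in\mathbb R^m:\|u\|=1\}$ to $\mathbb R^{|S|}$ has a zero. So there is a vector $u$ with $\|u\|=1$ and
$$v_l\cdot u^i=0\qquad\text{for all }(l,i)\in S.$$
If $i\le2m-1$ is odd and $(l,i)\notin S$, then $\sigma_l\Delta^i\le\sigma_l\eta_l\le n^{-1/2}$. For every odd $i\le2m-1$, it follows that
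$$\Delta^{2i}\|Eu^i\|^2\le\sum_l\Delta^{2i}\sigma_l^2(v_l\cdot u^i)^2\le m/n.$$
For even $i$, we have $u^i=(-u)^i$.

Finally, $E$ fixes the vector of ones, so $\sigma_1\ge1$. The choice $g=(m,0,\dots,0)$ in (6) gives $\Delta^{2m-1}\le n^{-1/2}$. Lemma 1 now applies with $x=u$, $y=-u$, $\delta=\Delta$ and $s=2m-1$. ∎

Every mixing matrix has $1\le\sigma_1\le\sqrt m$. The next result therefore covers all possible spectra, up to constant factors.

*Proposition 2:* Assume A2). Given $n$ and $1=\tau_1\ge\dots\ge\tau_m\ge0$, there is a mixing matrix $E$ with singular values $\sigma_l\in[\tau_l/C,C\tau_l]$ such that
$$R_n(E)\le C\Delta_n(\sigma).$$
Here $C$ depends only on $m$ and the family.

*Proof:* Take $g$ attaining $\Delta_n(\tau)$. Since $\tau_1$ is largest, we may assume that $g_1\ge1$. Divide the classes into groups $G_l$ of sizes $g_l$.

If $g_l\ge1$, let $v_l$ be the probability vector supported on $G_l$ with entries proportional to $1,2,4,\dots,2^{g_l-1}$. Choose the remaining $v_l$ among the coordinate vectors so that $v_1,\dots,v_m$ is a basis. Let row $l$ of $E$ be
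$$(1-\tau_l)v_1+\tau_lv_l.$$
Then $E=A\,\mathrm{diag}(\tau)V$. Here $V$ has rows $v_l$ and belongs to a finite list of invertible matrices. The matrix $A$ differs from the identity only in the entries $A_{l1}=1-\tau_l$ for $l\ge2$. Thus $A$, $V$ and their inverses are bounded in terms of $m$. This gives the assertion about $\sigma_l$, and hence $\Delta_n(\tau)\le C\Delta_n(\sigma)$.

Suppose that $g_l\ge1$ and $\tau_l>0$. Run (2) with $s=2m-1$. The $i$th component of
$$\big(M_n^{(l)}-(1-\tau_l)M_n^{(1)}\big)/\tau_l$$
estimates $v_l\cdot\theta^i$ with expected error at most $C/(\tau_l\sqrt n)$. The row $v_l$, restricted to $G_l$, is separating, so it is $(2g_l-1)$-stable by Lemma 4. Fit its first $2g_l-1$ moments as in (3). By the proof of Lemma 2, the parameters in $G_l$ are estimated with expected error at most $C(\tau_l\sqrt n)^{-1/(2g_l-1)}$.

An estimate in $[-1,1]$ also has error at most $2$, which covers $\tau_l\sqrt n\le1$. Summing over the groups gives $C\Delta_n(\tau)$. ∎

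### Implications of Propositions 1 and 2

1) For three classes, $\Delta_n$ is of order
$$\min\Big\{\frac1{\sigma_3\sqrt n},\ \ \max\Big(n^{-1/6},\frac1{\sigma_2\sqrt n}\Big),\ \ n^{-1/10}\Big\}.$$
The first term is the order of the error of the inversion in [1]. The other two show how far nonlinear procedures can improve on it.

2) The lower bound applies to every procedure, including the restrictive updating discussed in [1, Section V]. It remains valid when $E$ is not known.

3) For a fixed matrix, the range of possible rates is as follows.

*Proposition 3:* Assume A1) and A2), and let $E$ have rank $r$. If $E$ is not separating, then $R_n(E)\ge1$ for all $n$. If it is separating, then
$$c\,n^{-1/(4\lceil m/r\rceil-2)}\le R_n(E)\le C\,n^{-1/(4(m-r)+2)},\tag{7}$$
where $C$ may depend on $E$. For every $m$ and $r$, each side of (7) is the exact order of $R_n(E)$ for some mixing matrix of rank $r$.

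*Proof:* If $Ev=0$ for a nonzero $v\in\{0,\pm1\}^m$, then $\theta=v$ and $\theta=-v$ give the same densities (1). Hence $R_n(E)\ge1$.

In (6), either some $l>r$ has $g_l\ge1$, or some $l\le r$ has $g_l\ge\lceil m/r\rceil$. Since $\sigma_l\le\sqrt m$, Proposition 1 gives the left side of (7). Each row of the reduced echelon form of $E$ has at most $m-r+1$ nonzero entries. Lemmas 4 and 2 give the right side.

To attain the left side, divide the classes into $r$ nonempty groups of size at most $\lceil m/r\rceil$. Use one row for each group, with weights proportional to $1,2,4,\dots$, and repeat rows to obtain a square matrix. Lemmas 4 and 2 apply with $g=\lceil m/r\rceil$.

To attain the right side, we may assume that $k=m-r\ge1$. Choose $u_1,\dots,u_m\in(0,1)$ algebraically independent over $\mathbb Q$. Let $B$ have as its kernel the span of the $k$ independent vectors $u,u^3,\dots,u^{2k-1}$.

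This kernel contains no nonzero rational vector. Such a vector would be $(F(u_j))_j$ for a nonzero odd polynomial $F$ of degree less than $2k$. Its first $k$ coordinates would put the coefficients of $F$ in $\mathbb Q(u_1,\dots,u_k)$, and its last would make $u_m$ algebraic over that field.

Thus $B$ is separating, while $L_{u,-u}$ vanishes through degree $2k$. The Remark in Section III and Lemma 1, with $s=2k+1$, complete the proof. ∎

The two sides of (7) agree when $r=m-1$, where the rate is $n^{-1/6}$. They also agree when $r=1$. Thus a single mixture with any known weights having distinct subset sums has the rate $n^{-1/(4m-2)}$, the same exponent as for unknown weights [6], [7].

## V. CONVERGENCE FOR A TYPICAL SINGULAR MATRIX

We say that a statement holds for *almost every* matrix of rank $r$ if the exceptional row spaces form a null set among the $r$-dimensional subspaces of $\mathbb R^m$. The row spaces of positive mixing matrices form a nonempty open set of such subspaces. Almost every subspace is the row space of an $r\times m$ matrix whose entries are algebraically independent over $\mathbb Q$. Such a matrix is separating.

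For finite collections $U,V$ of real numbers, let $\operatorname{td}(U|V)$ be the transcendence degree of $\mathbb Q(U,V)$ over $\mathbb Q(V)$. Put $\operatorname{td}(U)=\operatorname{td}(U|\emptyset)$, so that $\operatorname{td}(U,V)=\operatorname{td}(U|V)+\operatorname{td}(V)$. In this notation a polynomial stands for its coefficients, and $[a]$ stands for the ratios of the coordinates of a nonzero vector $a$.

We use Lüroth's theorem in the following form [16, Ch. 1]: a field between $\mathbb R$ and $\mathbb R(z)$ that contains a nonconstant polynomial equals $\mathbb R(h)$ for some polynomial $h$.

*Lemma 5:* Let $r\ge2$ and $m\ge1$, and let $B$ be an $r\times m$ matrix with algebraically independent entries. Every limit of $B$, with order $d$ and leading vector $a$, satisfies
$$\operatorname{td}([a]\,|\,B)\le2m-2-rd.\tag{8}$$
In particular, $rd\le2m-2$.

*Proof:* Write $\omega=\operatorname{td}([a]|B)\ge0$. We use induction on $m$ and follow the two cases of Lemma 3. The first case needs no induction hypothesis and includes $m=1$.

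*Case a).* Here $T$ is a multiple of $L_{x,y}$ for a fixed pair $x\ne y$. Deleting the columns with $x_j=y_j$ only strengthens (8), so assume that there are none.

Apply to $x$ and $y$ a map $z\mapsto\zeta+\lambda z$, with $\zeta,\lambda$ algebraically independent over $\mathbb Q(B,x,y)$. This preserves $d$ and $[a]$. The new $x_1,y_1$ are algebraically independent over $\mathbb Q(B,[a])$, and $[a]$ is rational in $B$ and the new pair. So the new pair satisfies $\omega+2\le\operatorname{td}(x,y|B)$.

Let $\mathcal P$ be the space of real polynomials $F$ of degree at most $d$ with $F(0)=0$ and $F(x_j)=F(y_j)$ for all $j$. The vectors $x^i-y^i$, $1\le i\le d$, span a space of dimension $\rho=d-\dim\mathcal P$. Each row of $B$ is orthogonal to this space. Thus $\operatorname{td}(B|x,y)\le r(m-\rho)$. Since $\operatorname{td}(B)=rm$, we obtain
$$\omega+2\le\operatorname{td}(x,y)-r\rho.\tag{9}$$
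If $\mathcal P=0$, this proves (8).

Otherwise $\mathcal P$ generates over $\mathbb R$ a field $\mathbb R(h)$. We may take $h$ monic with $h(0)=0$, and its degree $e$ satisfies $1\le e\le d$. A polynomial in $\mathbb R(h)$ is a polynomial in $h$. Hence
$$\mathcal P=\{G\circ h:G\in\mathcal G\},$$
where $\mathcal G$ is a space of polynomials of degree at most $\lfloor d/e\rfloor$ without constant term, and $\mathcal G$ generates $\mathbb R(z)$. Put $\rho'=\lfloor d/e\rfloor-\dim\mathcal G$. Then
$$\rho=d-\lfloor d/e\rfloor+\rho'.\tag{10}$$

The difference quotients $\tilde G(\xi,\xi')=(G(\xi)-G(\xi'))/(\xi-\xi')$, for $G\in\mathcal G$, have only finitely many common complex zeros. Indeed, $z$ is a rational function of finitely many members of $\mathcal G$. At a common zero with $\xi\ne\xi'$, the denominator of this expression, a nonzero polynomial in $z$, must vanish at both $\xi$ and $\xi'$. On the diagonal, $\tilde G(\xi,\xi)=G'(\xi)$ has finitely many zeros for $G\neq0$. The difference quotients therefore have no common factor.

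A suitable set of $\dim\mathcal G$ coefficients serves as linear coordinates on $\mathcal G$. The members with rational coordinates are dense, and each has transcendence degree at most $\rho'$. Choose a nonzero such member $G_1$. Each irreducible factor of $\tilde G_1$ divides $\tilde G$ only for $G$ in a proper subspace of $\mathcal G$. So we can choose such a member $G_2$ with $\tilde G_2$ coprime to $\tilde G_1$. The common zeros of $\tilde G_1$ and $\tilde G_2$ are then algebraic over $\mathbb Q(G_1,G_2)$.

For each $j$ there are two possibilities.

- If $h(x_j)\ne h(y_j)$, then $(h(x_j),h(y_j))$ is one of these common zeros. So $x_j$ and $y_j$ are algebraic over $\mathbb Q(G_1,G_2,h)$.
- If $h(x_j)=h(y_j)$, then $y_j$ is algebraic over $\mathbb Q(h,x_j)$.

If $e=1$, only the first possibility occurs. Then $\operatorname{td}(x,y)\le2\rho'=2\rho$, which contradicts (9) because $r\ge2$.

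Hence $e\ge2$, and $\operatorname{td}(x,y)\le2\rho'+(e-1)+m$. By (9) and (10),
$$\omega\le m+e-3-r\Big(d-\frac de\Big)=m-1-\frac{rd}2-(e-2)\Big(\frac{rd}{2e}-1\Big)\le m-1-\frac{rd}2,$$
because $rd\ge2e$. Thus $\omega\le2\omega\le2m-2-rd$.

*Case b).* Let cluster $c$ have $m_c<m$ columns. Put
$$N_c=2m_c-2-rd_c,\qquad D=\sum_cd_c.$$
By induction, $N_c\ge0$. Also $\sum_cN_c=2m-2\nu-rD$.

If $d<D$, then $r(d+1)\le rD\le2m-2\nu$. Since $\omega\le r-1$ always, (8) follows.

Suppose now that $k=d-D\ge0$. Apply (5) to polynomials $F$ with $F'(z)=z^i\prod_c(z-z_c)^{d_c}$. Only the highest derivative at each $z_c$ survives. We obtain vectors $w_c\in\mathbb Ra_c$ such that
$$\sum_cw_cz_c^i=0\quad(0\le i<k),\qquad\sum_cw_cz_c^k=\frac a{d+1}.\tag{11}$$
Let $\nu'$ of the $w_c$ be nonzero. The $z_c$ are distinct, so Vandermonde's determinant shows that $\nu'>k$ and that the first $k$ equations impose $rk$ independent linear conditions on the nonzero $w_c$. Two of the $z_c$ are $0$ and $1$. Writing $Z$ for the collection of all $z_c$ and $w_c$, we get
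$$\operatorname{td}(Z)\le\nu-2+r(\nu'-k).\tag{12}$$

We next show that
$$\operatorname{td}(B_c\,|\,[a_c])\le rm_c+N_c-(r-1).\tag{13}$$
The argument uses a general translate, as in [17]. Let $\Lambda$ be a real $r\times r$ matrix with entries algebraically independent over $\mathbb Q(B_c,a_c)$. Then $\Lambda B_c$ has algebraically independent entries. It has a limit of order $d_c$ whose leading vector is proportional to $\Lambda a_c$. By induction,
$$\operatorname{td}(\Lambda B_c,[\Lambda a_c])\le rm_c+N_c.$$
Moreover, $\operatorname{td}([\Lambda a_c])=r-1$ and
$$\operatorname{td}(B_c\,|\,[a_c])=\operatorname{td}(B_c\,|\,\Lambda,[a_c])=\operatorname{td}(\Lambda B_c\,|\,\Lambda,[\Lambda a_c])\le\operatorname{td}(\Lambda B_c\,|\,[\Lambda a_c]).$$
This proves (13).

By (11), the field $\mathbb Q(Z)$ contains $[a]$. It also contains $[a_c]$ whenever $w_c\ne0$, and for these clusters we use (13). For the others we use $\operatorname{td}(B_c)\le rm_c+N_c$. Together with (12), this gives
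$$rm+\omega\le\operatorname{td}(Z,B)\le\nu-2+r(\nu'-k)+rm+(2m-2\nu-rD)-(r-1)\nu'.$$
That is, $\omega\le2m-2-rd-(\nu-\nu')$, which implies (8). ∎

The next lemma gives the examples needed to show that the bound $rd\le2m-2$ is sharp.

*Lemma 6:* Let $r\ge2$, let $d\ge3$ be odd, and suppose that $rd\le2m-2$. There is a nonempty open set of $r\times m$ matrices for each of which some $L_{x,y}$, with $x\ne y$, vanishes through degree $d$.

*Proof:* Call $(B,x,y)$ *regular* if $x\ne y$, if $L_{x,y}$ vanishes through degree $d$, and if the only $\mathbb R^r$-valued polynomial $P$ of degree less than $d$ satisfying
$$b_j\cdot P(x_j)=b_j\cdot P(y_j)=0\qquad\text{for all }j\tag{14}$$
is zero. The last condition says exactly that the Jacobian of the $rd$ equations $L(z)=\dots=L(z^d)=0$ with respect to $(x,y)$ has rank $rd$. By the implicit function theorem, every nearby matrix then has a nearby solution.

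Appending columns with $x_j=y_j$ preserves regularity. It therefore suffices to construct a regular triple with $\lceil rd/2\rceil+1$ columns.

*Two rows.* Put $\alpha=\pi/d$, choose $0<\phi_1<\dots<\phi_{d+1}<\pi$, and let $t_j=\cos\phi_j$. Set
$$x_j=\cos(\phi_j+\alpha),\qquad y_j=\cos(\phi_j-\alpha),\qquad b_j=\frac{(1,t_j)^{\mathsf T}}{\sin\phi_j\prod_{l\ne j}(t_j-t_l)}.$$
The Chebyshev polynomials, defined by $C_k(\cos\phi)=\cos k\phi$, satisfy
$$C_k(x_j)-C_k(y_j)=-2\sin(k\alpha)\sin(k\phi_j).\tag{15}$$
For $k=d$, this is zero. For $1\le k<d$, the ratio $\sin k\phi/\sin\phi$ is a polynomial of degree $k-1$ in $\cos\phi$. Each coordinate of $L(C_k)$ is then a divided difference, on $d+1$ nodes, of a polynomial of degree at most $d-1$. So $L$ vanishes through degree $d$.

Suppose that $P=(P_1,P_2)$ satisfies (14). The trigonometric polynomial
$$P_1(\cos(\phi+\alpha))+\cos\phi\;P_2(\cos(\phi+\alpha))$$
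has degree at most $d$ and vanishes at the $2d+2$ points $\pm\phi_j$. It is therefore zero. Subtracting its values at $\phi=\psi-\alpha$ and $\phi=-\psi-\alpha$ gives $2\sin\psi\sin\alpha\,P_2(\cos\psi)=0$ for all $\psi$. Thus $P_2=P_1=0$, and the triple is regular.

*Adding rows.* By (15), a polynomial of degree at most $d$ takes equal values on each of these $d+1$ pairs only if it lies in the span of $1$ and $C_d$. Hence, on polynomials of degree at most $d$, the functionals $F\mapsto F(x_j)-F(y_j)$ span all functionals that annihilate $1$ and $C_d$.

We append new columns, in which the old rows are zero. Their points are chosen distinct, with $C_d(x_j)\ne C_d(y_j)$. Suppose that the entries $\gamma_j$ of a new row in these columns satisfy
$$\sum_{j\text{ new}}\gamma_j\big(C_d(x_j)-C_d(y_j)\big)=0.\tag{16}$$
Then the row can be completed on the first $d+1$ columns, with zeros elsewhere, so that its functional vanishes through degree $d$. Regularity is preserved if (14) for the new columns forces the new components of $P$ to vanish.

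To add one row, append $(d+1)/2\ge2$ columns, with nonzero entries satisfying (16). The new component of $P$ has $d+1$ roots, so it vanishes.

To add two rows, append $d$ columns. Their new entries are nonzero multiples of $(1,0)^{\mathsf T}$ in a first group of $(d-1)/2$ columns, nonzero multiples of $(0,1)^{\mathsf T}$ in a second group of the same size, and $(1,1)^{\mathsf T}$ in the last column. The multiples can be chosen to satisfy (16) in both rows.

Let $A_1$ and $A_2$ be the monic polynomials of degree $d-1$ whose roots are the points of the two groups. By (14), the new components of $P$ are scalar multiples of $A_1$ and $A_2$. Choose the last pair $(\xi,\xi')$ so that also $A_1(\xi)A_2(\xi')\ne A_1(\xi')A_2(\xi)$. Then (14) for the last column forces both scalars to vanish.

Adding rows in pairs, and one more if $r$ is odd, we reach $r$ rows with $\lceil rd/2\rceil+1$ columns. ∎

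*Proposition 4:* Assume A1) and A2). Let $1\le r<m$ and $s=\lceil(2m-1)/r\rceil$. The following hold, with constants that may depend on $E$.

1) Almost every mixing matrix of rank $r$ is $s$-stable. For such a matrix, the estimate (2), (3) converges almost surely, and
$$\sup_\theta\mathbb E\|\hat\theta_n-\theta\|\le Cn^{-1/(2s)}.$$

2) If $s$ is odd, then $R_n(E)\ge cn^{-1/(2s)}$ for every mixing matrix of rank $r$.

3) If $s$ is even, the same lower bound holds on a nonempty relatively open set of positive mixing matrices of rank $r$. In addition, $R_n(E)\ge cn^{-1/(2s-2)}$ for every mixing matrix of rank $r$.

*Proof:* Let the row space of $E$ have a basis matrix $B$ with algebraically independent entries. If $r=1$, the last assertion of Lemma 4 gives stability with $s=2m-1$. If $r\ge2$, Lemma 5 applies to every column submatrix of $B$. All their limits have order at most $\lfloor(2m-2)/r\rfloor=s-1$, so Lemma 4 again gives $s$-stability. Lemma 2 now proves 1).

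Write $m-1=(g-1)r+b$, where $g=\lceil m/r\rceil\ge2$ and $0\le b<r$. Then $s=2g-1$ if $2b<r$, and $s=2g$ otherwise. The lower bounds of Proposition 3 give 2) and the last assertion of 3).

If $s$ is even, then $r\ge2$, and $d=s-1\ge3$ is odd with $rd\le2m-2$. Take a matrix of rank $r$ without zero columns in the open set of Lemma 6. By the Remark in Section III, after changing signs of columns we may assume that it has the row space of a positive mixing matrix $E_0$.

The row space of every rank-$r$ mixing matrix $E$ near $E_0$ then has a basis matrix in the open set. So $E(x^i-y^i)=0$ for all $i<s$ and some $x\ne y$. Scale this pair into $[-1,1]^m$ and apply Lemma 1 with $\delta=n^{-1/(2s)}$. ∎

### A Numerical Illustration

Table I lists the exponents given by Propositions 3 and 4 for seven classes.

**TABLE I.** Values of $s$ in the minimax rate $n^{-1/(2s)}$ for $m=7$

| Rank $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
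|---|---|---|---|---|---|---|---|
| Best matrix | 13 | 7 | 5 | 3 | 3 | 3 | 1 |
| Almost every matrix | 13 | 7 | 5 | between 3 and 4 | 3 | 3 | 1 |
| Worst separating matrix | 13 | 11 | 9 | 7 | 5 | 3 | 1 |

For $r=4$, the value $4$ occurs with positive measure.

## VI. DISCUSSION

The correction proposed in [1] cannot extend to a singular mixing matrix with its rate intact. Consistent learning remains possible exactly when the matrix is separating, and the original recursion still supplies all the statistics that are needed. However, losing a single unit of rank changes the minimax rate from $n^{-1/2}$ to $n^{-1/6}$. Formula (6) gives the best possible transition as singular values become small.

Two limits of the results should be noted. First, Proposition 2 provides one matrix attaining (6), and that matrix may depend on $n$. By Proposition 3, other matrices with comparable singular values can be worse. Second, when $\lceil(2m-1)/r\rceil$ is even, we have found the best exponent valid for almost all matrices together, but not the exponent of each one. We do not know whether the smaller value $2\lceil m/r\rceil-1$ then also occurs with positive measure.

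All the rates are worst-case rates for fixed $m$, and the lower bounds of order $\Delta_n$ use strongly overlapping classes. The stability constants come from compactness and are not explicit. We make no claim about the cost of the minimization (3).
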